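# The Sample Complexity of Impute-then-Lasso with Deterministic Missing Data Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a censored design matrix be filled in once, without the labels, so that the ordinary Lasso works on the result? We show that it can, for every unknown well-conditioned covariance, provided that each pair of features is observed together often enough. The sample size needed is logarithmic in the dimension $p$, which is far too small for learning the conditional means of the missing entries. Our algorithm imputes each row from a randomly drawn covariance matrix, and trains the law of that matrix to make the imputation error nearly orthogonal to the completed design. A polynomial-time version makes the Lasso consistent. A slower version attains the minimax estimation rate known for methods that do not impute. We then prove that imputation has a price in support recovery. For $s$ coefficients of comparable size, label-free imputation followed by the thresholded Lasso has sample complexity $\Theta(s^2\log p)$. The lower bound holds for every imputer, whatever its running time, on a class where $O(s\log p)$ samples suffice without imputation.

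## 1 Introduction

A dataset is often completed by one party and analyzed by another. A statistical agency fills in the fields that a survey did not collect. A hospital consortium merges records from sites that run different tests. The completed table is then passed to analysts, who bring their own labels and their own software. The imputer does not know which regression will be run, and the software does not know which entries were imputed.

Ke and Honorio [1] asked for a theory of this workflow when the missing pattern is deterministic and the downstream task is sparsity recovery. This paper gives an imputer that works without a structural model for the covariance, and a lower bound for all imputers. We first review the closest work.

**Missing Data Techniques.** In [1], a missing entry is predicted from its top neighboring feature, and the stated guarantee needs order $s^3\log p$ samples. The regularization parameter there does not decrease with the sample size, and the imputation has a bias that does not vanish (Section 5). Chandrasekher, El Alaoui and Montanari [2] showed that conditional-mean imputation followed by the Lasso is rate optimal, because the imputation error is then uncorrelated with the imputed design. We aim for the same orthogonality. Their results need the conditional mean to be known, or to be learnable from an AR(1) model or a sparse graphical model with known graph. For a general covariance, learning it is a dense regression problem in $p$ variables.

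**Sparsity Recovery.** Another line of work avoids imputation and changes the estimator, usually by inserting an unbiased covariance estimate [3, 4, 5]. Risebrow and Berrett [6] obtained matching minimax bounds in this way, for blockwise and unstructured patterns. These methods are our benchmark. With complete data, Chen, Li, Tian and Zhu [7] found a quadratic barrier for variable selection when the signal and noise may depend on the design. Our barrier has a different source, since the signal is fixed and the noise is independent of the design.

**Calibrated Forecasting.** A randomized forecaster can pass a family of statistical tests without learning the truth [8, 9]. Our two-loop algorithm follows a known template: reweight the tests, then solve an expected variational inequality by regret minimization. See Noarov et al. [10] and Farina and Perdomo [11]. Multicalibration has also been applied to prediction with missing data [12]. In our problem, the entries being forecast are never revealed, and there may be no complete row. We therefore forecast covariance matrices instead.

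We address two questions.

- Is there a label-free imputation after which the Lasso works with logarithmic sample size, when the covariance is unknown and unstructured?
- How many samples does the best such imputation need for exact recovery?

**Summary of Our Contribution.**

- We construct an imputer whose error is orthogonal to the completed design up to a parametric rate (Theorem 1). One completed matrix serves all sparse regression vectors.
- We prove Lasso guarantees for every well-conditioned covariance (Theorem 2). A small relative error needs order $s^2\log p$ samples in polynomial time, and order $s\log p$ samples in time $p^{O(s)}$. For weakly correlated designs, the plain Lasso recovers the support from order $s^2\log p$ samples in polynomial time (Theorem 3).
- We prove that every label-free imputer needs order $s^2\log p$ samples for exact recovery (Theorem 4). This determines the sample complexity of the workflow and separates it from that of direct methods (Corollary 1).

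## 2 Preliminaries

### 2.1 Censored Sparsity Recovery Model

The matrix $X\in\mathbb R^{n\times p}$ has i.i.d. zero-mean rows $x_1,\dots,x_n$ with covariance $\Sigma$. The labels are
$$y=Xw^*+\epsilon ,$$
where the support $S$ of $w^*$ has at most $s$ elements. The noise is independent of $X$ and has independent entries with $\mathbb E e^{t\epsilon_k}\le e^{\sigma^2t^2/2}$ for all real $t$.

As in [1], a *censorship filter* is a fixed matrix $M\in\{0,1\}^{n\times p}$, and $X_{ki}$ is observed when $M_{ki}=1$. We write $X_M$ for the observed entries.

**Definition 1.** A *label-free imputer* is a measurable, possibly randomized, map from $X_M$ to a real matrix $\hat X$ that agrees with $X$ on the observed entries. A *label-free pipeline* also chooses $\lambda>0$ and a threshold $\gamma\ge0$ without seeing $y$, and then solves the Lasso
$$\min_w\ \frac1{2n}\|\hat Xw-y\|^2+\lambda\|w\|_1. \tag{1}$$
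It *succeeds* if every minimizer $\hat w$ satisfies $\{i:|\hat w_i|>\gamma\}=S$.

The plain Lasso is the case $\gamma=0$. The pipeline may know $s$, $\sigma$ and bounds on the coefficients.

### 2.2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products. For a matrix $E$, $E_i$ is its $i$th column, $|E|$ is its entrywise absolute value, and $|||E|||_\infty$ is its largest absolute row sum. We define
$$\|E\|_{(r)}=\max\{u^\top Ev:\ u,v\text{ are }r\text{-sparse unit vectors}\}.$$
In particular, $\|E\|_{(1)}$ is the largest absolute entry.

The imputation error is $\Delta=\hat X-X$. We set $D_k=\operatorname{diag}(M_{k,:})$, and
$$N_{ij}=\sum_kM_{ki}M_{kj},\qquad N=\min_{i,j}N_{ij},\qquad m=\max_iN_{ii}.$$
We use two convex sets of symmetric matrices:
$$\mathcal K_\kappa=\{\Gamma:\kappa^{-1}I\preceq\Gamma\preceq\kappa I\},\qquad \mathcal W_\theta=\{\Gamma:|||\Gamma-I|||_\infty\le\theta\}.$$
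Throughout, $p\ge2$. Positive constants $c,C,C'$ depend only on the parameters $\kappa,K,b$ introduced next.

## 3 Algorithm

**Assumption 1 (Design).** The covariance $\Sigma$ lies in a known closed convex set $\mathcal K\subseteq\mathcal K_\kappa$. For all vectors $u$ and matrices $Q$,
$$\mathbb Ee^{\langle u,x_k\rangle}\le e^{K^2\|u\|^2/2},\qquad \operatorname{Var}(x_k^\top Qx_k)\le K^2\|Q\|_F^2 .$$

The default choice is $\mathcal K=\mathcal K_\kappa$. The assumption covers rows $\Sigma^{1/2}\xi$, where $\xi$ has independent standardized sub-Gaussian coordinates. Conditional means need not be linear.

Call a group of rows *covering* if each pair of features is observed together in at least one of its rows.

**Assumption 2 (Covering Partition).** The rows are split into two folds $A$ and $B$. Each fold is partitioned into $T$ covering groups, and observes every feature at least $m/b$ times.

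The number $T\le N/2$ is the effective sample size, and $b$ measures how unevenly the features are observed.

**Lemma 1.** *Suppose $M$ has $d$ distinct columns and $N\ge16\log(2d)$. Then a partition with $T\ge N/(32\log(2d))$ and $b=4m/\min_iN_{ii}$ can be found in expected polynomial time.*

For $\Gamma\in\mathcal K$, take the principal submatrix of $\Gamma$ on the features observed in row $k$. Let $\Omega_k(\Gamma)$ be its inverse, padded with zeros, and put
$$L_k(\Gamma)=\Gamma\,\Omega_k(\Gamma).$$
The vector $L_k(\Gamma)x_k$ is the Gaussian conditional-mean imputation under covariance $\Gamma$. It uses only observed entries and leaves them unchanged.

A *test* is a pair of unit vectors $(u,v)$. When fold $B$ is being imputed, define
$$Q_{u,v}(\Gamma)=\frac1{\kappa^3m}\sum_{k\in B}L_k(\Gamma)^\top u\,v^\top\big(I-L_k(\Gamma)\big).$$
If $\hat x_k=L_k(\Gamma)x_k$ for a fixed $\Gamma$, then
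$$\mathbb E\sum_{k\in B}\langle u,\hat x_k\rangle\langle v,x_k-\hat x_k\rangle=\kappa^3m\,\langle Q_{u,v}(\Gamma),\Sigma\rangle. \tag{2}$$
This bias is linear in $\Sigma$ and vanishes when $\Gamma=\Sigma$. The algorithm rests on these two properties.

Let $H_t$ be the pairwise covariance estimate from the $t$th group of fold $A$. Its $(i,j)$ entry averages $X_{ki}X_{kj}$ over the rows of that group which observe both features. Let $\mathcal U_r$ be a union of symmetric $1/4$-nets of the unit spheres of all $r$-dimensional coordinate subspaces, with $|\mathcal U_r|\le(Cp)^r$. Thus $\mathcal U_1=\{\pm e_i\}$.

> **Algorithm 1: Orthogonal Imputation of Order $r$**
>
> **Input:** $X_M$, the partition, $\mathcal K$, $r$. **Output:** $\hat X$.
>
> 1. Set $\eta=\sqrt{\log(p|\mathcal U_r|^2)/T}$ and $\nu=\lceil\kappa^2p/\eta^2\rceil$. Set $\pi_1(u,v)=1$ for all $u,v\in\mathcal U_r$.
> 2. For $t=1,\dots,T$:
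>    - (a) Let $R_t(\Gamma)$ be the average of the matrices $Q_{u,v}(\Gamma)$, with weights proportional to $\pi_t(u,v)$.
>    - (b) From a fixed $\Gamma_{t,1}\in\mathcal K$, iterate $\Gamma_{t,l+1}=\operatorname{Proj}_{\mathcal K}\big(\Gamma_{t,l}+\eta R_t(\Gamma_{t,l})\big)$ for $l\le\nu$.
>    - (c) For each test, let $\bar Q_t(u,v)=\nu^{-1}\sum_{l\le\nu}Q_{u,v}(\Gamma_{t,l})$.
>    - (d) With $z=\eta\langle\bar Q_t(u,v),H_t\rangle$, set $\pi_{t+1}(u,v)=\pi_t(u,v)(1+z+z^2/2)$.
> 3. Independently for each $k\in B$, draw $(t,l)$ uniformly from $[T]\times[\nu]$ and set $\hat x_k=L_k(\Gamma_{t,l})x_k$.
> 4. Repeat Steps 1–3 with the folds exchanged.

The projection is in Frobenius norm. For $\mathcal K_\kappa$ it symmetrizes and clips eigenvalues, and for $\mathcal W_\theta$ it is a convex quadratic program. The algorithm uses $\operatorname{poly}(n)\,p^{O(r)}$ arithmetic operations and projections.

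## 4 Guarantees and Limits of Censored Sparsity Recovery

Sections 4.1–4.3 use Assumptions 1 and 2. The proofs are in the appendices.

### 4.1 Orthogonality of the Imputation Error

The first step is that the trained mixture passes every test in expectation.

**Lemma 2.** *With probability at least $1-2/p$, all $u,v\in\mathcal U_r$ satisfy*
$$\frac1T\sum_{t=1}^T\langle\bar Q_t(u,v),\Sigma\rangle\le(3+K^2+4\kappa^4)\,\eta .$$

**Theorem 1.** *Let $1\le r\le s$ and $T\ge s\log p$. There is a random matrix $G$ with $cmI\preceq G\preceq CmI$ such that, with probability at least $1-C/p$,*
$$\|\hat X^\top\Delta\|_{(r)}\le Cm\sqrt{\frac{r\log p}{T}}, \tag{3}$$
$$\|\hat X^\top\hat X-G\|_{(j)}\le Cm\sqrt{\frac{j\log p}{T}}\qquad\text{for }j\in\{1,s\}. \tag{4}$$
*If $\mathcal K=\mathcal W_\theta$ with $\theta\le1/20$, then also $|||G-\operatorname{diag}(N_{ii})|||_\infty\le12\theta m$.*

**Remark 1.** When $T\asymp n$ and $r=1$, every entry of $\hat X^\top\Delta/n$ is $O(\sqrt{\log p/n})$. This is the order obtained by an oracle that knows the conditional means. None of the matrices $\Gamma_{t,l}$ needs to be close to $\Sigma$. The dimension enters the length $\nu$ of the inner loop, but that loop consumes no data.

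### 4.2 Estimation under a General Covariance

**Theorem 2.** *Let $1\le r\le s$ and $T\ge Cs\log p$. With probability at least $1-C/p$, the following holds for all $s$-sparse $w^*$ at once. If $\lambda=m\omega/n>0$ with*
$$\omega\ge C\Big(\sigma\sqrt{\frac{\log p}{m}}+\|w^*\|\sqrt{\frac{s\log p}{rT}}\Big),$$
*then every solution of (1) satisfies $\|\hat w-w^*\|\le C'\sqrt s\,\omega$.*

At the smallest admissible $\omega$, this gives
$$\|\hat w-w^*\|^2\le C\Big(\frac{\sigma^2s\log p}{m}+\frac sr\cdot\frac{\|w^*\|^2s\log p}{T}\Big). \tag{5}$$
Thresholding at $\gamma=C'\sqrt s\,\omega$ recovers the signed support whenever all nonzero coefficients exceed $2\gamma$ in magnitude.

### 4.3 Exact Recovery by the Plain Lasso

Even with complete data, the Lasso needs an incoherence condition to select the right variables without thresholding [13]. We use a condition that is preserved by our imputer.

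**Theorem 3.** *Let $\mathcal K=\mathcal W_\theta$ with $\theta\le1/(100b)$. Let $r=1$ and $T\ge Cs^2\log p$. With probability at least $1-C/p$, the following holds for all $s$-sparse $w^*$ at once. If $\lambda=m\omega/n>0$ with*
$$\omega\ge C\Big(\sigma\sqrt{\frac{\log p}{m}}+\|w^*\|_1\sqrt{\frac{\log p}{T}}\Big),$$
*then (1) has a unique solution, its support lies in $S$, and $\|\hat w-w^*\|_\infty\le b\omega$. The signed support is therefore exact if $\min_{i\in S}|w_i^*|>b\omega$.*

### 4.4 A Lower Bound for Every Imputer

We now show that no imputer can remove the $\ell_1$ norm from Theorem 3.

Let $n=6T$. Take three disjoint blocks $F_1,F_2,F_3$ of $q=\lceil p^{1/4}\rceil$ features each, and let $F_0$ contain the remaining features. The filter $M^\circ$ hides block $F_j$ in the rows $k\equiv j\pmod 3$, for $j=1,2,3$. Any three consecutive rows are covering, so Assumption 2 holds with $b=3$. Only a fraction $q/p$ of the entries is missing.

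Fix $a>0$, $\sigma\ge0$ and $s\ge4$. Put
$$\ell=\Big\lfloor\frac{s-1}3\Big\rfloor,\qquad \delta=\min\Big\{\frac1{900\ell},\sqrt{\frac{\log p}{80n}}\Big\},\qquad \tau=\frac{a\delta\ell}{1-2\ell\delta^2}.$$
An *instance* consists of an index $i\in F_0$ and a set $V$ made of $\ell$ features from each of $F_1,F_2,F_3$. Let $v$ be the indicator vector of $V$. The rows are Gaussian, the noise is $\mathcal N(0,\sigma^2I)$, and
$$\Sigma=I+\delta(e_iv^\top+ve_i^\top)\in\mathcal W_{1/300},\qquad w^*=av-\tau e_i .$$

**Theorem 4.** *Let $p$ exceed an absolute constant, and let $p\ge\max(n,s^2)^5$. For every label-free pipeline on $M^\circ$, there is an instance with the following properties.*

*(a) With probability at least $1/5$, every solution of (1) has $\hat w_i\ge0$, and hence*
$$\|\hat w-w^*\|_\infty\ge\tau\ge c\,\|w^*\|_1\min\Big\{\frac1s,\sqrt{\frac{\log p}T}\Big\}.$$

*(b) The pipeline fails with probability at least $1/10$ for one of the regression vectors $av-\tau e_i$ and $av$.*

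**Remark 2.** The imputer may output arbitrary real numbers. For example, it could use huge values in irrelevant columns to make the Lasso ignore some rows. The proof handles all such choices in two steps. For any fixed choice of the other columns, a reflection argument shows that convexity pushes $\hat w_i$ in the wrong direction. A VC bound then shows that $nq$ imputed numbers cannot be tailored to the roughly $p$ candidates for $i$.

Let $\mathcal C_s(\mathcal K)$ be the class of models with Gaussian rows and noise, $\Sigma\in\mathcal K$, $\sigma\le\sqrt s$, and at most $s$ nonzero coefficients, each of magnitude in $[1,900]$. The next statement is a simple benchmark based on iterative hard thresholding [14].

**Proposition 1.** *Under Assumption 2 with $T\ge Cs\log p$, a polynomial-time function of $(X_M,y)$ recovers $S$ with probability at least $1-C/p$, throughout $\mathcal C_s(\mathcal W_{1/300})$.*

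**Corollary 1.** *Let $p$ be large, let $4\le s\le p^{1/11}$, and let the filter be $M^\circ$. Let $\mathcal K$ be either $\mathcal K_2$ or $\mathcal W_{1/300}$.*

1. *If $n\ge Cs^2\log p$, some label-free pipeline succeeds with probability at least $0.95$ throughout $\mathcal C_s(\mathcal K)$. For $\mathcal W_{1/300}$, it runs in polynomial time and needs no threshold.*
2. *If $n\le s^2\log p$, no label-free pipeline does so.*
3. *On $\mathcal C_s(\mathcal W_{1/300})$, a direct method succeeds once $n\ge Cs\log p$.*

Part 1 is Theorem 2 with $r=s$, or Theorem 3. For part 2, apply Theorem 4(b) with $a=900$. Since $\ell\ge s/6$, we have $\delta=1/(900\ell)$ and $\tau\in[1,2]$, so both regression vectors belong to the class. Part 3 is Proposition 1.

## 5 Discussions

We compare the guarantees with earlier work through four examples.

**Example 1: Blockwise patterns.** Suppose the features form a bounded number of blocks, observed at comparable rates. Lemma 1 gives $T\asymp N$. With $r=s$, the squared error (5) is of order
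$$\frac{\sigma^2s\log p}{m}+\frac{\|w^*\|^2s\log p}{N}.$$
For blocks of comparable size, this is the rate of the modified Dantzig selector in [6].

**Example 2: Random patterns.** For an unstructured filter, Lemma 1 may lose a factor $\log p$. This loss can be avoided when the filter is random.

**Proposition 2.** *Suppose each entry is observed with known probability $\rho$, independently of everything else, and $\rho^2n\ge C\log p$. If $H_t$ is replaced by an inverse probability weighted estimate, then Theorems 1–3 hold with $T\asymp\rho^2n$, $m=2\rho n$ and $b=8$.*

With $r=s$, the squared error is of order
$$\frac{\sigma^2s\log p}{\rho n}+\frac{\|w^*\|^2s\log p}{\rho^2n}.$$
This is the rate of [5], which [6] shows to be minimax when the signal-to-noise ratio is bounded. Imputation followed by the Lasso thus attains it without the covariance models of [2].

**Example 3: The top neighbor.** Let the first two features be independent standard normals. Let the third be $0.5$ times the first, plus $0.4$ times the second, plus independent noise. Hide the third feature in half of the rows. The rule of [1] imputes it from the first feature alone, so $\hat X_2^\top\Delta_3/n\to-0.2$. The bias does not vanish.

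The analysis in [1] also asserts that $\hat X^\top\hat X/n$ is close to the pairwise sample covariance. This fails in general. If $\Sigma=I$ and a feature is hidden in half of the rows, the two diagonal entries tend to $1/2$ and $1$. We do not use that assertion, and our matrix $G/n$ need not be close to $\Sigma$.

**Example 4: Chain patterns.** In the chain pattern tested in [1], some features $i,j$ are never observed together. For small $\varrho\ne0$, consider the Gaussian models
$$(\Sigma,w^*,\sigma^2)=(I,\ e_i+\varrho e_j,\ 1-\varrho^2)\quad\text{and}\quad\big(I+\varrho(e_ie_j^\top+e_je_i^\top),\ e_i,\ 1\big).$$
They have different supports, but give the same law to $(X_M,y)$. So the covering requirement cannot be dropped without further assumptions.

## 6 Concluding Remarks

An imputer can make the Lasso work without learning the distribution of the missing entries. With enough computation it matches the known estimation rates of direct methods. For exact recovery, it unavoidably costs a factor $s$ in sample size.

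Two questions remain open. The first is computational. For a general covariance, our optimal results use time $p^{O(s)}$. In polynomial time, (5) loses a factor $s$, and our guarantee for exact recovery needs order $s^3\log p$ samples. The second concerns the reach of the lower bound. We proved it for $p\ge n^5$ and for tuning parameters chosen without the labels, so it does not cover cross-validation.

## A Preliminary Results

**Lemma 3** ([15, Theorem 2.10]). *Let $Y_k$ be independent, with $\sum_k\mathbb E|Y_k|^j\le j!\,\alpha\beta^{j-2}/2$ for all integers $j\ge2$. Then $|\sum_k(Y_k-\mathbb EY_k)|\le\sqrt{2\alpha z}+\beta z$ with probability at least $1-2e^{-z}$.*

We combine this with a consequence of Assumption 1 and the Cauchy–Schwarz inequality:
$$\mathbb E|\langle u,x_k\rangle\langle v,x_k\rangle|^j\le j!\,(C\|u\|\|v\|)^j. \tag{6}$$

**Lemma 4** ([16, Theorem 2.2]). *Consider a family of subsets of Euclidean space indexed by $k$ real parameters. Suppose membership is a Boolean function of at most $J$ polynomial inequalities, each of degree at most $D$ in the point and the parameters. Then the VC dimension is at most $2k\log_2(8eDJ)$.*

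**Lemma 5** ([17, Theorem 8.3.23]). *For a family of sets of VC dimension $D\ge1$ and $k$ i.i.d. samples, the expected supremum of the difference between empirical and true probabilities is at most $C\sqrt{D/k}$.*

**Lemma 6** ([18, Theorem 4]). *If $J$ is the overlap of two independent uniform $\ell$-subsets of a $q$-set, then $\mathbb Ez^J\le(1+\ell z/q)^\ell$ for $z\ge1$.*

## B Technical Lemmas

**Lemma 7.** *Let $E$ be a $p\times p$ matrix and let $r\le s$.*

1. *$\|E\|_{(r)}\le2\max_{u,v\in\mathcal U_r}u^\top Ev$.*
2. *$\|E\|_{(s)}\le\lceil s/r\rceil\,\|E\|_{(r)}$.*
3. *Every vector $h$ is a sum of $s$-sparse vectors whose norms add up to at most $\|h\|+\|h\|_1/\sqrt s$.*

*Proof.* Rounding a maximizing pair to the nets on the same supports changes its value by at most $\|E\|_{(r)}/2$. This gives part 1.

An $s$-sparse unit vector splits into $\lceil s/r\rceil$ disjoint $r$-sparse pieces, whose norms add up to at most $\sqrt{\lceil s/r\rceil}$. This gives part 2.

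For part 3, sort the coordinates by decreasing magnitude and cut them into blocks of size $s$. Each block after the first has norm at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding block. ∎

**Lemma 8.** *Let $\Gamma,\Sigma\in\mathcal K_\kappa$ and let $u,v$ be unit vectors. Write $a_k=L_k(\Gamma)^\top u$ and $c_k=(I-L_k(\Gamma))^\top v$.*

1. *$\|a_k\|,\|c_k\|\le\kappa$ and $\langle Q_{u,v}(\Gamma),\Gamma\rangle=0$.*
2. *$\kappa^{-4}m/b\le\sum_{k\in B}\|a_k\|^2\le\kappa^4m$.*
3. *$\|Q_{u,v}(\Gamma)\|_F\le1$ and $|\langle Q_{u,v}(\Gamma),\Sigma\rangle|\le2\kappa^2$.*

*Proof.* Since $\Omega_k\Gamma\Omega_k=\Omega_k$, the matrix $P_k=\Gamma^{1/2}\Omega_k\Gamma^{1/2}$ is an orthogonal projection. Also $L_k=\Gamma^{1/2}P_k\Gamma^{-1/2}$. Hence $\|L_k\|,\|I-L_k\|\le\kappa$ and $L_k\Gamma(I-L_k)^\top=0$, which proves part 1.

Next, $a_k=\Omega_k\Gamma u$ and $\kappa^{-1}D_k\preceq\Omega_k\preceq\kappa D_k$. So $\|a_k\|$ is within a factor $\kappa$ of $\|D_k\Gamma u\|$. Part 2 follows from $(m/b)I\preceq\sum_{k\in B}D_k\preceq mI$.

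For each $i$, at most $m$ of the vectors $a_k$ have a nonzero $i$th coordinate. By Cauchy–Schwarz,
$$\Big\|\sum_{k\in B}a_kc_k^\top\Big\|_F^2=\sum_i\Big\|\sum_{k\in B}a_{ki}c_k\Big\|^2\le m\kappa^2\sum_{k\in B}\|a_k\|^2\le\kappa^6m^2 .$$
Finally,
$$\sum_{k\in B}a_k^\top\Sigma c_k=u^\top\Gamma\Big(\sum_{k\in B}\Omega_k\Big)\Sigma v-u^\top\Gamma\Big(\sum_{k\in B}\Omega_k\Sigma\Omega_k\Big)\Gamma v .$$
The two matrix sums have norms at most $\kappa m$ and $\kappa^3m$. The right side is therefore at most $2\kappa^5m$ in magnitude. ∎

**Lemma 9.** *If $\Gamma,\Sigma\in\mathcal W_\theta$ with $\theta\le1/20$, then $|||\sum_{k\in B}(L_k\Sigma L_k^\top-D_k)|||_\infty\le6\theta m$.*

*Proof.* Matrix inequalities in this proof are entrywise. Put $E=|\Gamma-I|$ and $Y=(I+E)(I-E)^{-1}$. The Neumann series
$$\Omega_k=\sum_{j\ge0}\big(-D_k(\Gamma-I)D_k\big)^jD_k$$
shows that $L_k=(I+R_k)D_k$ for a matrix with $|R_k|\le Y-I$. Thus
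$$L_k\Sigma L_k^\top=(I+R_k)\big(D_k+D_k(\Sigma-I)D_k\big)(I+R_k)^\top .$$
Expand, subtract $D_k$, and bound each $|R_k|$ by $Y-I$. Since $\sum_kD_k\le mI$ and $\sum_kD_k|\Sigma-I|D_k\le m|\Sigma-I|$, we obtain
$$\sum_{k\in B}|L_k\Sigma L_k^\top-D_k|\le m\big[Y(I+|\Sigma-I|)Y^\top-I\big].$$
The matrix $Y$ is symmetric, with row sums at most $(1+\theta)/(1-\theta)$. So the bracket has row sums at most $(1+\theta)^3/(1-\theta)^2-1\le6\theta$. ∎

For a matrix $W$ with $n$ rows and $\Lambda>0$, let $\phi_{W,\Lambda}(y)$ be the residual $y-W\hat w$ at a minimizer of $\frac12\|y-Ww\|^2+\Lambda\|w\|_1$. It equals the Euclidean projection of $y$ onto $\{z:\|W^\top z\|_\infty\le\Lambda\}$ [19]. This set is convex and symmetric. Hence $\phi=\phi_{W,\Lambda}$ is odd and monotone:
$$\phi(-y)=-\phi(y),\qquad\langle\phi(y)-\phi(y'),y-y'\rangle\ge0. \tag{7}$$

**Lemma 10.**

1. *The Lasso has a solution whose active columns are linearly independent. If some solution has $\hat w_i<0$, then one with independent active columns does too.*
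2. *If a solution for the design $[W,x]$ gives $x$ a negative coefficient, then $\langle x,\phi_{W,\Lambda}(y)\rangle<0$.*

*Proof.* The solution set is compact and convex, so $w_i$ attains its minimum at an extreme point. If the active columns there were dependent, the objective would be locally affine along a null direction. By optimality it would be constant along that direction, contradicting extremality.

For part 2, let the coefficient be $-t<0$. The other coefficients solve the Lasso for design $W$ and labels $y+tx$. Stationarity in the last coordinate gives $\langle x,\phi(y+tx)\rangle=-\Lambda$. By (7), $\langle x,\phi(y)\rangle\le-\Lambda$. ∎

## C Proof of Lemma 1

Assign each row to $A$ or $B$ by a fair coin. There are at most $d^2$ pairs of column types. By Hoeffding's inequality, with probability at least $1-2d^2e^{-N/8}\ge1/2$, each fold receives at least $N_{ij}/4$ of the rows observing $(i,j)$, for all $i,j$. The case $i=j$ gives the value of $b$.

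Within a fold, assign the rows independently and uniformly to $T_0=\lfloor N/(8\log(2d))\rfloor$ bins. A bin fails to be covering with probability at most $d^2e^{-N/(4T_0)}\le1/4$. By Markov's inequality, at least half of the bins are covering with probability at least $1/2$. Keep $T=\lceil T_0/2\rceil$ of them and merge the other rows into these.

Each random step can be checked and repeated until it succeeds. ∎

## D Proof of Lemma 2

Write $g_t(u,v)=\langle\bar Q_t(u,v),\Sigma\rangle$ and $K_1=K^2+4\kappa^4$.

**Step 1: The inner loop.** By Lemma 8, $\|R_t(\Gamma)\|_F\le1$ and $\langle R_t(\Gamma),\Gamma\rangle=0$. Projection onto $\mathcal K$ does not increase the distance to $\Sigma$, so
$$\|\Gamma_{t,l+1}-\Sigma\|_F^2\le\|\Gamma_{t,l}-\Sigma\|_F^2-2\eta\langle R_t(\Gamma_{t,l}),\Sigma\rangle+\eta^2 .$$
Sum over $l\le\nu$ and use $\|\Gamma_{t,1}-\Sigma\|_F^2\le\kappa^2p\le\nu\eta^2$. This gives
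$$\sum_{u,v}\pi_t(u,v)g_t(u,v)\le\eta\sum_{u,v}\pi_t(u,v). \tag{8}$$

**Step 2: The feedback.** The matrices $H_t$ are independent and have mean $\Sigma$. Let $N^{(t)}_{ij}\ge1$ be the pair counts in group $t$. For fixed $Q$, the variable $\langle Q,H_t\rangle$ is a sum of independent quadratic forms in the rows of that group, with matrices $(Q_{ij}M_{ki}M_{kj}/N^{(t)}_{ij})_{i,j}$. Therefore
$$\operatorname{Var}\langle Q,H_t\rangle\le K^2\sum_{i,j}Q_{ij}^2/N^{(t)}_{ij}\le K^2\|Q\|_F^2. \tag{9}$$
Both $\pi_t$ and $\bar Q_t$ are determined by the earlier groups. Given those groups, the variable $z$ in Step 2(d) of the algorithm has mean $\eta g_t(u,v)$. By (9) and Lemma 8, its second moment is at most $K_1\eta^2$.

**Step 3: The weights.** The weights are positive. By (8) and Step 2,
$$\mathbb E\sum_{u,v}\pi_{T+1}(u,v)\le|\mathcal U_r|^2e^{T\eta^2(1+K_1/2)} .$$
As in Catoni's mean estimator [20], we use $(1+z+z^2/2)^{-1}\le1-z+z^2/2$. The conditional mean of the left side is thus at most $\exp(-\eta g_t+K_1\eta^2/2)$. So, for each test,
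$$\mathbb E\left[\frac{\exp\big(\eta\sum_tg_t(u,v)-TK_1\eta^2/2\big)}{\pi_{T+1}(u,v)}\right]\le1 .$$
Apply Markov's inequality to both displays, with a union bound over tests in the second. With probability at least $1-2/p$, every test satisfies
$$\eta\sum_tg_t(u,v)\le2\log(p|\mathcal U_r|^2)+(1+K_1)T\eta^2=(3+K_1)T\eta^2 .\qquad∎$$

## E Proof of Theorem 1

We bound the contribution of fold $B$. The same argument applies to $A$, and a union bound combines the two.

Condition on fold $A$, and let $\mathbb E_\Gamma$ denote the average over the trained matrices $\Gamma_{t,l}$. The pairs $(x_k,\hat x_k)$, $k\in B$, are now independent. By (2), Lemma 2 and Lemma 7, with probability at least $1-2/p$,
$$\Big\|\mathbb E\Big[\sum_{k\in B}\hat x_k(x_k-\hat x_k)^\top\,\Big|\,A\Big]\Big\|_{(r)}\le Cm\sqrt{\frac{r\log p}T}. \tag{10}$$
The conditional mean of $\sum_{k\in B}\hat x_k\hat x_k^\top$ is
$$G_B=\mathbb E_\Gamma\sum_{k\in B}L_k\Sigma L_k^\top .$$
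Lemma 8 places its eigenvalues in $[\kappa^{-5}m/b,\kappa^5m]$. We take $G=G_A+G_B$. The last claim of the theorem then follows from Lemma 9.

It remains to control the fluctuations. Fix unit vectors $u,v$. Let $Y_k$ be either $\langle u,\hat x_k\rangle\langle v,x_k-\hat x_k\rangle$ or $\langle u,\hat x_k\rangle\langle v,\hat x_k\rangle$. By (6) and Lemma 8, for every integer $h\ge2$,
$$\sum_{k\in B}\mathbb E|Y_k|^h\le h!\,C^h\,\mathbb E_\Gamma\sum_{k\in B}\|a_k\|^2\le h!\,C^h\kappa^4m .$$
Lemma 3 bounds the deviation of $\sum_kY_k$ by $C(\sqrt{mz}+z)$, with probability at least $1-2e^{-z}$.

For $j\in\{1,r,s\}$, take $z=Cj\log p$ and a union bound over $\mathcal U_j^2$. Since $j\log p\le T\le m$, Lemma 7 bounds both centered matrices in the norm $\|\cdot\|_{(j)}$ by
$$C\sqrt{mj\log p}\le Cm\sqrt{j\log p/T}.$$
This proves (4), and together with (10) it proves (3). ∎

## F Proof of Theorem 2

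Work on the event of Theorem 1. By (4), every column of $\hat X$ has squared norm at most $Cm$. The noise is independent of $\hat X$. So, outside a further event of probability at most $2/p$,
$$\|\hat X^\top\epsilon\|_\infty\le C\sigma\sqrt{m\log p}. \tag{11}$$
Neither event depends on $w^*$.

Put $\Lambda=n\lambda=m\omega$, $h=\hat w-w^*$ and
$$z=\hat X^\top(y-\hat Xw^*)=\hat X^\top\epsilon-\hat X^\top\Delta w^*.$$
Lemma 7 and (3) give $\|\hat X^\top\Delta\|_{(s)}\le Cms\sqrt{\log p/(rT)}$. By (11), part 3 of Lemma 7 and the choice of $\omega$,
$$|\langle h,z\rangle|\le\tfrac14\Lambda\|h\|_1+\tfrac14\Lambda\big(\sqrt s\|h\|+\|h\|_1\big).$$
Also $\|w^*\|_1-\|\hat w\|_1\le2\sqrt s\|h\|-\|h\|_1$. Optimality of $\hat w$ now gives
$$\tfrac12\|\hat Xh\|^2\le\langle h,z\rangle+\Lambda(\|w^*\|_1-\|\hat w\|_1)\le\tfrac94\Lambda\sqrt s\|h\|-\tfrac12\Lambda\|h\|_1 .$$
In particular, $\|h\|_1\le\frac92\sqrt s\|h\|$. By (4) and Lemma 7,
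$$\|\hat Xh\|^2\ge\Big(c-C\sqrt{s\log p/T}\Big)m\|h\|^2\ge\tfrac c2m\|h\|^2 .$$
The last two displays give $\|h\|\le C'\sqrt s\,\Lambda/m$. ∎

## G Proof of Theorem 3

We use the primal-dual witness method [13], on the events and with the notation of Appendix F. By (3) with $r=1$ and by (11), $\|z\|_\infty\le\Lambda/2$.

Put $P=\hat X^\top\hat X$, $D=\operatorname{diag}(N_{ii})$ and $m_0=\min_iN_{ii}\ge2m/b$. For every $i\in[p]$, Theorem 1 gives
$$\sum_{j\in S}|P_{ij}-D_{ij}|\le12\theta m+Csm\sqrt{\log p/T}\le m_0/8. \tag{12}$$
Hence $P_{S,S}$ is positive definite.

Let $\tilde w$ minimize (1) among vectors supported on $S$, and put $h=\tilde w-w^*$. Stationarity on $S$ gives $\|P_{S,S}h_S-z_S\|_\infty\le\Lambda$. By (12),
$$\tfrac78m_0\|h\|_\infty\le\tfrac32\Lambda,\qquad\text{so}\qquad\|h\|_\infty\le\frac{12\Lambda}{7m_0}\le b\omega .$$
For $i\notin S$,
$$|\hat X_i^\top(y-\hat X\tilde w)|=|z_i-P_{i,S}h_S|\le\Big(\frac12+\frac3{14}\Big)\Lambda<\Lambda .$$
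So $\tilde w$ solves (1). All solutions have the same residual, and the strict inequality forces them to vanish outside $S$. Positive definiteness of $P_{S,S}$ gives uniqueness. ∎

## H Proof of Theorem 4

Draw the instance $(i,V)$ uniformly, and let $\mathbb P$ be the resulting law. Let $U$ be the observed entries in $F_1\cup F_2\cup F_3$. These entries are independent standard normals, independent of $(i,V)$. Write $x=X_i$.

**Step 1: Reflection.** We show that, for every fixed $W$ and $\Lambda>0$,
$$\mathbb P\{\langle x,\phi_{W,\Lambda}(y)\rangle<0\mid U\}\le3/4. \tag{13}$$
Condition also on $(i,V)$. Write $Xv=\mu+\xi$, where $\mu$ collects the observed terms and $\xi$ the hidden ones. Then $\mu$ is fixed. Each row hides exactly $\ell$ features of $V$, so $\xi\sim\mathcal N(0,\ell I)$. The form of $\Sigma$ gives
$$x=\delta\mu+g,\qquad g=\delta\xi+\sqrt{1-3\ell\delta^2}\,g_0,$$
where $g_0$ is an independent standard normal vector. The labels are
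$$y=\alpha\mu+\zeta,\qquad\alpha=a-\tau\delta>0,\qquad\zeta=a\xi-\tau g+\epsilon .$$
The choice of $\tau$ makes
$$\operatorname{Cov}(\zeta_k,g_k)=a\delta\ell-\tau(1-2\ell\delta^2)=0 .$$
Thus $g$ and $\zeta$ are independent centered Gaussian vectors. By (7),
$$\langle\mu,\phi(\alpha\mu+\zeta)\rangle+\langle\mu,\phi(\alpha\mu-\zeta)\rangle=\langle\mu,\phi(\zeta+\alpha\mu)-\phi(\zeta-\alpha\mu)\rangle\ge0 .$$
Since $\zeta$ is symmetric, $\langle\mu,\phi(y)\rangle\ge0$ with probability at least $1/2$. Given $\zeta$, also $\langle g,\phi(y)\rangle\ge0$ with probability at least $1/2$. This proves (13).

**Step 2: The covariates hide $i$.** Let $P_V$ be the law of $(U,x)$ given $V$. Let $P_1$ be its average over $V$, and let $P_0$ be the standard Gaussian law.

For symmetric matrices $E,E'$ of norm less than one, consider the likelihood ratios of $\mathcal N(0,I+E)$ and $\mathcal N(0,I+E')$ with respect to $\mathcal N(0,I)$. Gaussian integration shows that their product has mean $\det(I-EE')^{-1/2}$.

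In row $k$, take $E=\delta(e_iv^\top D_k+D_kve_i^\top)$, and define $E'$ from an independent copy $V'$. The matrix $EE'$ has the eigenvalue $\delta^2v^\top D_kv'$ twice, and its other eigenvalues are zero. Hence
$$1+\chi^2(P_1,P_0)=\mathbb E\prod_{k=1}^n(1-\delta^2v^\top D_kv')^{-1}\le\mathbb Ee^{2n\delta^2|V\cap V'|}\le\mathbb Ep^{|V\cap V'|/40}.$$
By Lemma 6 and $3\ell^2\le p^{1/5}$, the right side is at most
$$\exp(3\ell^2p^{1/40}/q)\le\exp(p^{-1/40}).$$
So $\varepsilon_p:=\operatorname{TV}(P_1,P_0)=O(p^{-1/80})$.

Let $\mathcal L(U,x)$ be the conditional law of $y$ given $(U,x)$ under $\mathbb P$. It does not depend on $i$. Define a second experiment $\mathbb Q$ as follows.

- Draw all observed covariates as independent standard normals.
- Independently for each $j\in F_0$, draw $y^{(j)}\sim\mathcal L(U,X_j)$.
- Draw an independent uniform $i\in F_0$, and set $y=y^{(i)}$.

Under both laws, the columns in $F_0\setminus\{i\}$ are standard normal and independent of $(U,x,y)$. The two laws of $(i,X_M,y)$ are therefore within $\varepsilon_p$ in total variation.

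**Step 3: Removing many columns.** Let $\mathcal E$ be the event that some solution of (1) has $\hat w_i<0$. Work under $\mathbb Q$, and put $\Lambda=n\lambda$. Draw a uniform subset $\mathcal I\subseteq F_0$ of size $\lceil p^{3/4}\rceil$ containing $i$. Let $Z\in\mathbb R^{nq}$ list the imputed values, and let $W(Z)$ consist of the columns of $\hat X$ outside $\mathcal I$.

On $\mathcal E$, Lemma 10 provides a solution with $\hat w_i<0$ and at most $n$ nonzero coordinates. Choose it without reference to $\mathcal I$. Its support meets $\mathcal I\setminus\{i\}$ with probability at most
$$n|\mathcal I|/(|F_0|-1)=O(p^{-1/20}).$$
If the support avoids that set, the same vector solves the Lasso for the design $[W(Z),X_i]$. Lemma 10 then gives $(X_i,y^{(i)})\in\mathcal S_{Z,\Lambda}$, where
$$\mathcal S_{Z,\Lambda}=\{(x,y):\langle x,\phi_{W(Z),\Lambda}(y)\rangle<0\}.$$
Given $\mathcal I$, the index $i$ is uniform on $\mathcal I$. It is independent of the covariates, of the vectors $y^{(j)}$, and of the pipeline's randomness. It follows that
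$$\mathbb Q(\mathcal E)\le O(p^{-1/20})+\mathbb E_{\mathbb Q}\sup_{Z,\,\Lambda>0}\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\mathbf 1\{(X_j,y^{(j)})\in\mathcal S_{Z,\Lambda}\}. \tag{14}$$
The right side no longer involves the imputer.

**Step 4: Uniformity over imputations.** Condition on $U$, on $\mathcal I$, and on the columns in $F_0\setminus\mathcal I$. The family $\{\mathcal S_{Z,\Lambda}\}$ is now fixed, and the pairs $(X_j,y^{(j)})$, $j\in\mathcal I$, are i.i.d.

Let $\varepsilon(U)$ be the total variation distance between the conditional laws of $x$ given $U$ under $P_0$ and $P_1$. By (13), each set in the family has probability at most $3/4+\varepsilon(U)$. The two laws of $U$ agree, so $\mathbb E\varepsilon(U)=\varepsilon_p$.

We next bound the VC dimension. Write $W=W(Z)$. For a set $J$ of at most $n$ columns and a sign vector $\varsigma\in\{\pm1\}^J$, put
$$\beta=(W_J^\top W_J)^{-1}(W_J^\top y-\Lambda\varsigma),\qquad f=y-W_J\beta .$$
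By Lemma 10 and the optimality conditions, $(x,y)\in\mathcal S_{Z,\Lambda}$ exactly when some $(J,\varsigma)$ satisfies
$$\det(W_J^\top W_J)>0,\qquad\varsigma_j\beta_j\ge0\ \ (j\in J),\qquad\|W^\top f\|_\infty\le\Lambda,\qquad\langle x,f\rangle<0 .$$
After multiplication by the determinant, these are polynomial inequalities of degree at most $2n+2$ in $(Z,\Lambda,x,y)$. There are at most $(2p+1)^n(2p+n+2)$ of them, and there are $nq+1$ parameters. Lemma 4 bounds the VC dimension by $Cn^2q\log p$. The description is semialgebraic, so the supremum in (14) is measurable.

Since $n\le p^{1/5}$, we have $n^2q/|\mathcal I|=O(p^{-1/10})$. Lemma 5, (14) and Step 2 now give
$$\mathbb P(\mathcal E)\le\frac34+2\varepsilon_p+O\big(p^{-1/20}\sqrt{\log p}\big)\le\frac45$$
for large $p$. Some instance therefore gives $\mathcal E$ probability at most $4/5$. Since $\tau\ge a\delta\ell$ and $\|w^*\|_1\le4a\ell$, this proves (a).

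**Step 5: The support.** Fix that instance. Couple the two regression vectors by using the same $X$, the same noise and the same pipeline randomness. The labels for $av$ are then $y+\tau X_i$, while $\hat X$, $\lambda$ and $\gamma$ are unchanged.

Suppose $\mathcal E$ does not occur and the pipeline succeeds on $y$. Then any solution has $\hat w_i>\gamma\ge0$. Since $\hat X_i=X_i$, the vector $\hat w+\tau e_i$ has the same residual for the labels $y+\tau X_i$. It also has the same signs, so it is a solution for those labels. It selects $i\notin V$, so the pipeline fails there. The two failure probabilities thus add up to at least $1/5$, which proves (b). ∎

## I Proof of Proposition 1

Within one fold, let $H$ be the pairwise covariance estimate. Let $f_i$ average $X_{ki}y_k$ over the rows that observe $i$. All pair counts $N'_{ij}$ in the fold are at least $T$.

For fixed $u$, we have $(Hu)_i=\sum_kX_{ki}\langle c_k,x_k\rangle$, where $c_{kj}=u_jM_{ki}M_{kj}/N'_{ij}$. Here $\sum_k\|c_k\|^2\le\|u\|^2/T$ and $\|c_k\|\le\|u\|/T$. Apply Lemma 3 to these sums and to the $f_i$. With probability at least $1-C/p$,
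$$\|f-Hu-\Sigma(w^*-u)\|_\infty\le C(\sigma+\|w^*\|+\|u\|)\sqrt{\log p/T}.$$
The right side is at most $1/10$ if $\|u\|\le1000\sqrt s$ and $T\ge Cs\log p$.

Let $u'$ keep the $s$ entries of $u+f-Hu$ that are largest in magnitude. This truncation at most doubles the $\ell_\infty$ error, because any discarded coordinate of $S$ is no larger than some retained coordinate outside $S$. Therefore
$$\|u'-w^*\|_\infty\le2\Big(\frac{\|u-w^*\|_\infty}{300}+\frac1{10}\Big).$$
Start at $u=0$ and apply this step with fold $A$. The error is at most $6.2$, so the new $s$-sparse vector has norm at most $1000\sqrt s$. Apply the step again with the independent fold $B$. The error is now below $1/2$, and thresholding at $1/2$ returns $S$. ∎

## J Proof of Proposition 2

Split the rows evenly into two folds. In each fold, form $T\asymp\rho^2n$ disjoint groups of $\lceil\rho^{-2}\rceil$ rows. Let $\chi_{kij}=M_{ki}M_{kj}/\mathbb E[M_{ki}M_{kj}]$, and let $(H_t)_{ij}$ average $\chi_{kij}X_{ki}X_{kj}$ over group $t$. These matrices are independent and have mean $\Sigma$.

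The covariance of $\chi_{kij}$ and $\chi_{ki'j'}$ is zero unless the pairs share an index, and it always lies in $[0,\rho^{-2}]$. The rows of $\Sigma$ have norm at most $\kappa$. Conditioning on the mask of row $k$ gives
$$\begin{aligned}\operatorname{Var}\sum_{i,j}Q_{ij}\chi_{kij}X_{ki}X_{kj}&\le\frac{K^2\|Q\|_F^2}{\rho^2}+\frac1{\rho^2}\sum_i\Big(\sum_j(|Q_{ij}|+|Q_{ji}|)|\Sigma_{ij}|\Big)^2\\&\le\frac{K^2+4\kappa^2}{\rho^2}\|Q\|_F^2 .\end{aligned}$$
Averaging over a group yields $\operatorname{Var}\langle Q,H_t\rangle\le(K^2+4\kappa^2)\|Q\|_F^2$, which replaces (9).

By a Chernoff bound, with probability at least $1-C/p$, each feature is observed between $\rho n/4$ and $\rho n$ times in each fold. When imputing one fold, condition only on its own mask, which is independent of the matrices $H_t$ from the other fold.

The proofs of Theorems 1–3 use Assumption 2 only through such count bounds, the inequality $T\le m$, and the independence, mean and variance of the $H_t$. They therefore apply with $m=2\rho n$ and $b=8$. ∎
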